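# Random-Design Refresh Equilibria for Streaming Prior-Anchored Ridge: The Risk at Every Cadence and a Saturating Forgetting Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ridge estimator that periodically moves its anchor toward its own solution uses each sample many times, so the anchor becomes correlated with the data it regularizes. Singh (2026) found the equilibrium of this recursion after replacing the sample covariance by its mean. We determine the equilibrium of the random recursion itself. For forgetting rate $\omega$ and any dimension $D=O(1/\omega)$, a deterministic formula gives the cycle-averaged risk under constant drift with relative error $O(\omega\log^C(1/\omega))$. The bound is uniform in the refresh cadence $k$, the noise level and the drift speed, and the formula extends to general target paths. The mean-field equilibrium is the limit $D\omega\to0$. Outside that limit its predictions can fail by unbounded factors. The lag in a weak direction of variance $\tau$ can have order $1/\tau$ instead of $1/\tau^2$. For $k=o(D)$ the limiting risk has a closed form whose minimizer satisfies $D\omega<9$, however fast the drift.

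**Keywords:** streaming regression, anchor refresh, random design, matrix Dyson equation, forgetting factor

## 1 Introduction

A streaming regression that remembers only a few samples per dimension has a sample covariance far from the population covariance. Refreshing the anchor compounds this error. Successive solves share data, so the equilibrium is an infinite series of products of dependent, noncommuting random matrices.

Singh (2026, Theorems 2 and 3) computes the equilibrium lag, the variance and a cube-root window law in the mean-field model, where these matrices are deterministic. That model describes the limit $\zeta=D\omega\to0$, while the paper's experiments reach $\zeta=6.4$. Its random-matrix correction (Theorem 10) concerns one solve, with a fixed anchor and a fixed target. We treat refresh, drift and random design together.

*Contributions.*

1. *The equilibrium under random design.* Theorem 2 gives the mean and the risk at every cadence and every phase of the cycle, with a finite-sample error bound. The risk contains a drift-induced variance that the mean-field model lacks.
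2. *The forgetting window.* Minimizing our formula is optimal up to a factor $1+O(D^{-1}\log^CD)$ in the range $\omega=O(1/D)$. For $k=o(D)$ we evaluate the limit in closed form and show that the cube-root rule can lose an unbounded factor (Theorem 3).
3. *The lag law.* The lag is a ratio of two quadratics in the population eigenvalue, with a simple pole at zero where the mean-field lag has a double pole (Corollary 4). Corollary 5 recovers the mean-field equilibrium and gives the first correction to its lag.

## 2 Related Work

*Forgetting and tracking.* The balance between lag and misadjustment goes back to Widrow et al. (1976). Song and Ding (2026) study it for the memory of ridge regression. Xiao and Honig (2005) and Peacock et al. (2005) derive large-system limits for windowed least squares without anchor feedback.

*Continual ridge regression.* Zhao et al. (2025), Karpel et al. (2026) and Karpel and Soudry (2026) obtain exact high-dimensional risks when each solve is regularized toward the previous one. Their solves use independent batches, so the current batch is independent of the anchor. Exponential forgetting removes this independence.

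*Dynamical mean-field theory.* Response kernels describing sample reuse are familiar from the fixed-horizon analysis of first-order methods (Celentano et al., 2021; Gerbelot et al., 2022; Dandi et al., 2026). Our equations have the same general form.

*Random-matrix tools.* We use the leave-one-out method of Silverstein and Bai (1995) and the positivity approach to matrix Dyson equations (Helton et al., 2007; Alt et al., 2019). Reading a test error from an enlarged linear system is also established practice (Latourelle-Vigeant and Paquette, 2023). So is realizing a deterministic equivalent as a limit of enlarged random models (Bandeira et al., 2023).

*What is new.* We write the spectral refresh as a linear system whose symmetric part is positive definite. The approximation error then grows only polynomially with the number of refreshes. Old refreshes are forgotten geometrically, so this reaches the equilibrium uniformly in the cadence.

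| Analysis | Random design | Anchor feedback | Overlapping data in the feedback |
|---|---|---|---|
| Singh (2026), Theorems 2–3 | no | yes | yes |
| Singh (2026), Theorem 10 | yes | no | – |
| Continual ridge regression | yes | yes | no |
| This work | yes | yes | yes |

## 3 Method

*Notation.* We write $\operatorname{Re}Z=(Z+Z^\top)/2$, and $e_1,e_2$ for the standard basis of $\mathbb R^2$. Operators carry the operator norm. Arrays with one column per feature direction are treated as Euclidean vectors.

The features are i.i.d. copies of $\Sigma^{1/2}z$, where $z$ has independent centered entries with unit variance and sub-Gaussian norm at most $\kappa$. Null directions do not affect prediction, so we restrict to the range of $\Sigma$ and write $\Sigma=\operatorname{diag}(\tau_1,\dots,\tau_D)$ in an eigenbasis. We assume
$$\tau_i\in[\tau_-,1],\qquad \rho\in[\rho_-,\rho_+],\qquad 0<\omega\le\tfrac12,\qquad \zeta:=D\omega\le\zeta_+ .$$
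The constants $c,C>0$ and $\theta\in(0,1)$ depend only on the positive numbers $\kappa,\tau_-,\rho_\pm,\zeta_+$, and may change between lines. In particular, they do not depend on $k$.

*Stream.* Time is counted backward, so sample $j\ge0$ arrived $j$ steps ago. We put the origin at the target of the next prediction and write $y_j=x_j^\top d_j+\varepsilon_j$. The noise variables are independent of each other and of the features, with mean zero and variance $\sigma^2$. The past targets $d_j$ are deterministic and satisfy
$$\|d_j\|\le\delta(1+j/T),\qquad T=k+1/\omega .$$
Constant velocity $\nu$ means $d_j=-(j+1)\nu$, and then we take $\delta=T\|\nu\|$. The natural scale of the risk is $\mathcal S=\sigma^2\zeta+\delta^2$.

*Anchored solve and refresh.* Suppose the last refresh occurred $p\in\{1,\dots,k\}$ steps ago. Stage $0$ is the present, with $t_0=0$. Stage $n\ge1$ is the refresh at age $t_n=p+(n-1)k$. Put
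$$\omega_{nj}=\omega(1-\omega)^{j-t_n}\mathbf 1\{j\ge t_n\},\qquad A_n=\sum_j\omega_{nj}x_jx_j^\top,\qquad b_n=\sum_j\omega_{nj}x_jy_j .$$
With $S_n=\rho(A_n+\rho)^{-1}$, the recursion of Singh (2026) is
$$W_n=(A_n+\rho)^{-1}(b_n+\rho G_{n+1}),\qquad G_n=(I-S_n)W_n+S_nG_{n+1}.\tag{1}$$
When $p<k$, the vector $G_0$ is only an auxiliary variable. Let $P_n=S_n(2I-S_n)$. Iterating (1) into the past gives the equilibrium
$$W_0=\sum_{n\ge0}B_nb_n,\qquad B_0=(A_0+\rho)^{-1},\qquad B_n=S_0P_1\cdots P_{n-1}A_n(A_n+\rho)^{-2}.\tag{2}$$
Its excess prediction risk is $\mathcal E_p=\mathbb E\,W_0^\top\Sigma W_0$.

*Operator form.* Set $V_n=W_n-G_n$. Since $A_nS_n=\rho(I-S_n)$, (1) is equivalent to
$$\rho(G_n-G_{n+1})-A_nV_n=0,\qquad \rho V_n+A_nG_n+2A_nV_n=b_n .$$
Keep the stages $n<N$ and set $G_N=0$. Define matrices with $2\times2$ blocks, and vectors with blocks of length two, by
$$L(n,n)=\rho I,\quad L(n,n+1)=-\rho e_1e_1^\top,\quad M_j(n,n)=\omega_{nj}J,\quad J=\begin{pmatrix}0&-1\\1&2\end{pmatrix},$$
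$$\mathbf e(n)=e_1,\qquad \mathbf c(0)=e_1+e_2 .$$
All other blocks are zero. The $2N\times D$ array $U$ with rows $G_0,V_0,G_1,V_1,\dots$ solves
$$LU+\sum_jM_j(Ux_j-y_j\mathbf e)x_j^\top=0,\tag{3}$$
and the output is $U^\top\mathbf c$. These coordinates are useful because $\operatorname{Re}J\succeq0$ and $\operatorname{Re}L\succeq\rho\bigl(1-\cos\frac{\pi}{N+1}\bigr)I$.

*Deterministic system.* Consider the equations for $2N\times2N$ matrices
$$Q_j=M_j(I+\Theta M_j)^{-1},\quad K=\sum_jQ_j,\quad R_i=(L+\tau_iK)^{-1},\quad \Theta=\sum_i\tau_iR_i,\tag{4}$$
$$\Gamma_j=Q_j^\top\Lambda Q_j,\qquad \Lambda=\sum_i\tau_i^2R_i^\top\Bigl(\mathbf c\mathbf c^\top+\sum_j\Gamma_j\Bigr)R_i .\tag{5}$$
They involve neither the noise nor the targets. The matrix $Q_j$ is the effective weight of sample $j$, and its off-diagonal blocks record the reuse of that sample. The targets enter through
$$u_i=\tau_iR_i\sum_jd_{ji}\,Q_j\mathbf e .\tag{6}$$

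## 4 Theoretical Analysis

Lemma 1 constructs the equilibrium, Theorem 2 computes it, and Theorem 3 optimizes the window. Corollaries 4 and 5 describe the lag and the mean-field limit. The proofs are in Appendix A and rest on a general estimate proved in Appendix B. Write $\epsilon_\omega=C\omega\log^C(e/\omega)$ and $r_k=(1-\omega)^k$.

**Lemma 1 (Geometric forgetting).** For every finite set $\mathcal N$ of stages, $\mathbb E\prod_{n\in\mathcal N}\|P_n\|\le\theta^{|\mathcal N|}$. The series (2) converges in $L^2$, and its tail over $n\ge N$ has norm at most $C\theta^N\sqrt{\mathcal S}$. Moreover, $\sum_nB_nA_n=I$.

**Theorem 2 (Random-design refresh equilibrium).** Let $k\ge1$ and $1\le p\le k$.

(i) For every $N$, (4)–(5) have exactly one solution with $\operatorname{Re}\Theta\succ0$, and $\Lambda\succeq0$. The matrices in (4) are block upper triangular. The blocks of all matrices in (4)–(5) are independent of $N$, so they define infinite arrays.

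(ii) For these infinite arrays, the series (6) and
$$\mathcal E_p^{\rm det}=\sum_i\tau_i(\mathbf c^\top u_i)^2+\sigma^2\sum_j\mathbf e^\top\Gamma_j\mathbf e+\sum_{i,j}\tau_i(u_i-d_{ji}\mathbf e)^\top\Gamma_j(u_i-d_{ji}\mathbf e)\tag{7}$$
converge absolutely. Using only $N$ stages changes (7) by at most $C\theta^N\mathcal S$.

(iii) The equilibrium satisfies
$$|\mathcal E_p-\mathcal E_p^{\rm det}|\le\epsilon_\omega\mathcal S,\qquad \Bigl(\sum_i\bigl\|\mathbb E(G_{0,i},V_{0,i})^\top-u_i(0)\bigr\|^2\Bigr)^{1/2}\le\epsilon_\omega\delta .$$

The three terms of (7) are the squared lag, the variance due to noise, and the variance due to drift. The last arises because stale targets are observed along random directions. By (ii), matrices of size $O(\log(1/\omega))$ suffice for the accuracy in (iii). Random target paths independent of the features and noise are covered by conditioning.

**Theorem 3 (Optimal forgetting window).** Assume constant velocity and $\mathcal S>0$. Let bars denote averages over $p$.

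(i) For $\omega\le c$ and every $k$,
$$\bigl|\bar{\mathcal E}^{\rm det}/\bar{\mathcal E}-1\bigr|\le\epsilon_\omega .$$
Hence, for $D\ge C$, a minimizer of $\bar{\mathcal E}^{\rm det}$ over any set of triples $(\omega,k,\rho)$ allowed in Section 3 has true risk at most $1+CD^{-1}\log^CD$ times the infimum over that set.

(ii) Fix $\sigma$ and let $D\to\infty$ with $D\omega\to\zeta>0$, $k/D\to0$ and $D^2\nu^\top\Sigma\nu\to\beta>0$. At every phase,
$$\mathcal E_p\longrightarrow\mathcal E_\infty(\zeta)=\frac{\zeta}{1-e^{-\zeta}}\bigl(\sigma^2+\beta\,\mathsf v(\zeta)\bigr)-\sigma^2,\tag{8}$$
where, in terms of polylogarithms,
$$\mathsf v(\zeta)=-\frac{2\operatorname{Li}_3(1-e^\zeta)}{\zeta^3}-\frac{\operatorname{Li}_2(1-e^\zeta)^2}{\zeta^4}.$$

(iii) Every minimizer $\zeta^*$ of $\mathcal E_\infty$ satisfies $\zeta^*<9$. As $\beta/\sigma^2\to0$, we have $\zeta^*\sim(4\beta/\sigma^2)^{1/3}$. If $\beta\ge\sigma^2>0$, every $\zeta\ge(4\beta/\sigma^2)^{1/3}$ satisfies
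$$\mathcal E_\infty(\zeta)\ge\tfrac1{48}(4\beta/\sigma^2)^{1/3}\,\mathcal E_\infty(\zeta^*).$$

The unclipped cube-root rule of Singh (2026) is $\zeta^3=(4\beta/\sigma^2)D/d_{\rm eff}$ with $d_{\rm eff}\le D$, so the last bound applies to it. Appendix A of that paper also proposes adding the mean-field drift term $\beta/\zeta^2$ to the variance of a fixed-anchor solve. Equation (8) changes both terms. The limit does not depend on $\rho$, and at $\zeta=4$ its drift term is about $11.6$ times $\beta/\zeta^2$.

**Corollary 4 (Lag law).** Assume constant velocity and $p=k$. Put
$$\bar K=\sum_nK(0,n),\qquad \xi=\sum_{j,n}(j+1-nk)\,Q_j(0,n)e_1 .$$

(i) We have $u_i(0)=-\nu_i(\rho e_2e_2^\top+\tau_i\bar K)^{-1}(\rho ke_1+\tau_i\xi)$. In particular, the anchor coordinate is $-\nu_i\ell(\tau_i)$, where
$$\ell(\tau)=\frac{(\rho+\tau\bar K_{22})(\rho k+\tau\xi_1)-\tau^2\bar K_{12}\xi_2}{\tau(\rho\bar K_{11}+\tau\det\bar K)},\qquad \bar K_{11}\ge c\,\zeta(1-r_k^2)>0.\tag{9}$$

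(ii) Let $\omega\to0$ while $D\omega$ and $k\omega$ tend to positive finite limits. Append to $\Sigma$ one direction with a sufficiently small fixed variance $\tau$. Eventually its lag lies between $c'k/\tau$ and $C'k/\tau$, where $c',C'>0$ do not depend on $\tau$.

The mean-field anchor lag is $1/\omega+k\rho(\rho+2\tau)/\tau^2$. In the setting of (ii) it is too large by a factor of order $1/\tau$.

**Corollary 5 (Mean-field limit and first correction).** Let $\mathcal E_p^{\rm mf}$ be the risk when $A_n$ is replaced by $\Sigma$ and $b_n$ by $\sum_j\omega_{nj}(\Sigma d_j+x_j\varepsilon_j)$. Then $|\mathcal E_p^{\rm det}-\mathcal E_p^{\rm mf}|\le C\zeta\mathcal S$. Moreover,
$$\bar K=J-\Xi+O(\zeta^2),\qquad \omega\xi=e_2-\frac{\Xi e_1}{2-\omega}+O(\zeta^2),$$
where
$$\Xi=\frac{\omega}{2-\omega}\sum_i\tau_i\,J\bigl(\rho\operatorname{diag}(1-r_k,1)+\tau_iJ\bigr)^{-1}J=O(\zeta).$$

The model defining $\mathcal E_p^{\rm mf}$ is the one solved by Singh (2026, Theorem 2). Its variance factor at $p=k$ is that theorem's $\Psi$, and its excess lag at mid-cycle is $\Delta_k$.

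## 5 Limitations

The results concern expected risk at fixed $(\omega,k,\rho)$ and do not cover online calibration of these parameters. As in Singh's random-matrix theorem, the nonzero spectrum is bounded away from zero. At general cadence, (7) requires solving a matrix equation. We do not know whether the logarithms in $\epsilon_\omega$ are necessary. We report no experiments, and the proofs are not machine-checked.

## 6 Conclusion

Under random design, the refresh equilibrium is determined by one triangular fixed-point equation and one linear equation. They reduce to the mean-field theory when the memory is much longer than the dimension. When the two are comparable, they show that weak directions can track faster than that theory predicts, and that with frequent refreshes the optimal memory never falls below a fixed fraction of the dimension.

## Appendix A. Proofs of Section 4

We use the inequalities (B1)–(B3) and Proposition 6 of Appendix B, which is independent of this appendix. The estimators are affine in the noise, so their first two moments depend on the noise only through $\sigma^2$. We may therefore take it to be Gaussian. Moment orders $s$ are bounded by an absolute constant. Polynomial factors in $n$ are absorbed into $\theta^n$ by increasing $\theta$.

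### A.1 Proof of Lemma 1 (geometric forgetting)

Partition the ages into consecutive blocks of length $h=\lceil C_0/\omega\rceil$. Call a block good if its sample covariance is at least $(\tau_-/2)I$. For $C_0$ large, (B3) shows that a block is bad with probability at most $\min\{1/2,2e^{-ch}\}$.

Attach stage $n$ to the first block whose ages are all at least $t_n$. At most $h$ stages are attached to each block. If the block is good, then
$$A_n\succeq\omega h(1-\omega)^{2h}(\tau_-/2)I\succeq cI,$$
so $\|P_n\|\le\theta_0<1$. In all cases $\|P_n\|\le1$.

Let $\vartheta$ equal $\theta_0$ on a good block and $1$ on a bad one. Then
$$\mathbb E\vartheta^h\le\min\{(1+\theta_0)/2,\ \theta_0^h+2e^{-ch}\}\le\theta^h$$
with $\theta<1$ independent of $h$. Jensen's inequality gives $\mathbb E\vartheta^l\le\theta^l$ for $l\le h$. Independence of the blocks proves the first claim.

The products are at most one, so the bound extends to their $L^s$ norms, and $\|B_n\|_{L^s}\le C\theta^n$. By (B1),
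$$\|b_n\|_{L^4}\le\sum_j\omega_{nj}\|d_j\|+C\Bigl(D\sum_j\omega_{nj}^2(\sigma^2+\|d_j\|^2)\Bigr)^{1/2}\le C(1+n)\sqrt{\mathcal S}.$$
Hölder's inequality gives the tail bound, and the same argument applies to $G_0$. Finally, $B_0A_0=I-S_0$ and $B_nA_n=S_0P_1\cdots P_{n-1}(I-P_n)$, so their sum telescopes to $I$. ∎

### A.2 Proof of Theorem 2 (refresh equilibrium)

*Step 1 (finite horizon).* System (3) satisfies the hypotheses of Proposition 6 with $F=0$, $\chi=CN^2$ and $\eta^2\le CN^3\delta^2$. This gives existence, uniqueness and $\Lambda\succeq0$. It also gives (iii) for the system with $N$ stages, with $CN^C\omega$ in place of $\epsilon_\omega$.

*Step 2 (decay of the kernels).* The random inverse $\mathcal R$ of (3) is block upper triangular, and its blocks do not depend on $N$. Its diagonal block $(\rho I+J\otimes A_n)^{-1}$ has norm at most $1/\rho$ and upper-left corner $P_n/\rho$. Back substitution gives
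$$\|\mathcal R(n,n')\|\le\rho^{-1}\prod_{n<l<n'}\|P_l\|.$$
The proof of Lemma 1 applies to every replica defined in Appendix B.2 with the same constants, because a block then contains $mh$ samples in dimension $mD$.

The limits in Proposition 6(c) therefore inherit triangularity and independence of $N$, which completes (i). They also give
$$\begin{aligned}
\|R_i(n,n')\|+D^{-1}\|\Theta(n,n')\|&\le C\theta^{n'-n},\\
\|(Q_j-M_j)(n,n')\|&\le CD\,\omega_{nj}\omega_{n'j}\,\theta^{n'-n},\\
\|\Lambda(n,n')\|&\le CD\,\theta^{n+n'},
\end{aligned}\tag{10}$$
with $n\le n'$ in the first two lines. For the second line, the $(n,n')$ block of $m\hat Q_j-M_j$ in the replica has norm at most $C\omega_{nj}\omega_{n'j}m^{-1}\|x_j\|^2\|\mathcal R(n,n')\|$, and we apply Cauchy–Schwarz. Since $D\omega_{nj}\le\zeta_+$, it follows that
$$\|Q_j(n,n')\|\le C\omega_{n'j}\theta^{n'-n},\qquad \|\Gamma_j(n,n')\|\le CD\,\omega_{nj}\omega_{n'j}\theta^{n+n'}.\tag{11}$$

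*Step 3 (removing the horizon).* Let $u(n)$ be the array with columns $u_i(n)$. By (10) and (11), the contribution of $\mathbf e(n')$ to $u(n)$ has norm at most $C\theta^{n'-n}(1+n')\delta$. Thus $\|u(n)\|\le C(1+n)\delta$, and truncation at $N>n$ changes $u(n)$ by at most $CN\theta^{N-n}\delta$.

Insert these bounds and (11) into (7), using
$$\sum_jD\,\omega_{nj}\omega_{n'j}\le\zeta,\qquad \sum_jD\,\omega_{nj}\omega_{n'j}\|d_j\|^2\le C\zeta(1+n)^2\delta^2 .$$
The terms with stage indices $(n,n')$ sum in absolute value to at most $C\theta^{n+n'}\mathcal S$. The total change under truncation is at most $CN^C\theta^N\mathcal S$. This proves (ii).

Now choose $N=\lceil C\log(e/\omega)\rceil$. Step 1, Lemma 1 and the truncation bounds give (iii). ∎

### A.3 Proof of Theorem 3 (forgetting window)

*Step 1 (frequent refreshes).* For $\lambda\in[\omega,1]$, let $\hat w=(A_0+\lambda)^{-1}b_0$. We claim that, if $k\omega\le c$,
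$$\|W_0-\hat w\|_{L^2}\le C(\lambda+\sqrt{k\omega})(\sigma+\delta).\tag{12}$$

Summing (B3) over blocks gives $\|A_0\|_{L^s}\le C$. Let a superscript $j$ denote deletion of sample $j$. One of the first two blocks omits $j$, so
$$\|(A_0^j+\lambda)^{-1}\|_{L^s}\le C+\omega^{-1}(2e^{-ch})^{1/s}\le C.$$
Hence $\hat w$ and $\hat w^j$ have $L^s$ norms at most $C(\sigma+\delta)$.

Lemma 1 gives $W_0-\hat w=\sum_nB_n(b_n-A_n\hat w)$. The normal equation for $\hat w$ gives
$$(1-\omega)^{t_n}(b_n-A_n\hat w)=\lambda\hat w-\sum_{j<t_n}\omega_{0j}x_j(y_j-x_j^\top\hat w).$$
The squared norm of the last sum is at most $\|A_0\|\sum_{j<t_n}\omega_{0j}(y_j-x_j^\top\hat w)^2$. By Sherman–Morrison, $|y_j-x_j^\top\hat w|\le|y_j-x_j^\top\hat w^j|$. For $j<t_n$, the latter has $L^s$ norm at most $C(1+n)(\sigma+\delta)$. Since $t_n\le nk$,
$$\|b_n-A_n\hat w\|_{L^4}\le C\,4^{nk\omega}(1+n)^{3/2}(\lambda+\sqrt{k\omega})(\sigma+\delta).$$
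For small $k\omega$ this is summable against $\|B_n\|_{L^4}\le C\theta^n$, which proves (12).

*Step 2 (relative error).* By Theorem 2, part (i) follows from $\bar{\mathcal E}\ge c\mathcal S$. The risk is the sum of a noise part and a drift part, which we bound separately.

Write $W_0=\sum_j\phi_jy_j$ with $\phi_j=\sum_n\omega_{nj}B_nx_j$. Lemma 1 gives $\sum_j\phi_j^\top x_j=D$. Let $\mathcal I$ be the set of ages in $\bigcup_{n\le n_0}[t_n,t_n+n_0/\omega]$. For a large constant $n_0$,
$$\mathbb E\sum_{j\notin\mathcal I}|\phi_j^\top x_j|\le CD(e^{-n_0}+\theta^{n_0})\le D/2 .$$
Cauchy–Schwarz gives $D^2/4\le D|\mathcal I|\,\mathbb E\sum_j\|\phi_j\|^2$. Since $|\mathcal I|\le C/\omega$, the noise part is at least $c\sigma^2\zeta$.

For the drift part, set $\sigma=0$ and note that $\mathbb Eb_0=-\Sigma\nu/\omega$. Since $b_0=(A_0+\lambda)\hat w$, we get $\|\hat w\|_{L^2}\ge c\|\nu\|/\omega$. If $k\omega\le c_1$ for a small constant $c_1$, then (12) with $\lambda=\omega$ yields $\|W_0\|_{L^2}\ge c\delta$.

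Otherwise $k\omega>c_1$, and $k\ge2$ once $\omega\le c_1$. We have $\mathbb E(A_0+\rho)W_0=\mathbb Eb_0+\rho\,\mathbb EG_1$. By stationarity and translation equivariance, $\mathbb EG_1+p\nu$ does not depend on $p$. Therefore
$$C\bar{\mathcal E}\ge\frac1k\sum_p\|\mathbb E(A_0+\rho)W_0\|^2\ge\rho^2\|\nu\|^2\,\frac{k^2-1}{12}\ge c\delta^2 .$$

*Step 3 (closed form).* By (12), it suffices to compute the risk of $\hat w$ as $D\to\infty$ and then $\lambda\to0$. Apply Proposition 6 with $q=1$, $L_i=\lambda$, $M_j=\omega_{0j}$, $\mathbf e=\mathbf c=1$ and $F=0$. A Riemann sum gives
$$\log(1+\omega\Theta)+o(1)=\omega\sum_j\Theta Q_j=\omega\Theta K=\omega\sum_i\frac{\tau_iK}{\lambda+\tau_iK}\le D\omega .$$
Thus $K\ge(1+\omega\Theta)^{-1}\ge e^{-\zeta}-o(1)$, whatever the value of $\lambda$. In the iterated limit, it follows that $\tau_iR_iK\to1$ uniformly in $i$, that $\Theta K/D\to1$, and that $\omega\Theta\to e^\zeta-1$.

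Consequently $DQ_j/K$, which is bounded by $Ce^{-\omega j}$, converges when $j/D\to t$ to
$$f(t)=\frac{(e^\zeta-1)e^{-\zeta t}}{1+(e^\zeta-1)e^{-\zeta t}}.$$
The moments of $f$ are $\int_0^\infty t^lf=-l!\,\operatorname{Li}_{l+1}(1-e^\zeta)/\zeta^{l+1}$. So $f$ is a probability density with variance $\mathsf v(\zeta)$. Let $\bar t$ be its mean and put $\Upsilon=\int f^2<1$.

Equations (5) and (6) give $\Lambda K^2/D\to(1-\Upsilon)^{-1}$ and $u_i=-D\nu_i(\bar t+o(1))$. Hence (7) tends to
$$\beta\bar t^{\,2}+\frac1{1-\Upsilon}\int_0^\infty f(t)^2\bigl[\sigma^2+\beta(t-\bar t)^2\bigr]dt .$$
Since $f^2=f+f'/\zeta$, integration by parts gives
$$1-\Upsilon=\frac{f(0)}\zeta=\frac{1-e^{-\zeta}}\zeta,\qquad \int f^2(t-\bar t)^2=\mathsf v(\zeta)-(1-\Upsilon)\bar t^{\,2}.$$
The terms in $\bar t^{\,2}$ cancel, which proves (8).

*Step 4 (the minimizer).* Put $\gamma(\zeta)=\zeta/(1-e^{-\zeta})$. This function is increasing and exceeds both $1$ and $\zeta$. A density bounded by one has variance at least $1/12$, so $\gamma\mathsf v\ge\zeta/12$.

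The values $-\operatorname{Li}_2(1-e^4)=9.552\ldots$ and $-\operatorname{Li}_3(1-e^4)=17.087\ldots$ give $\gamma(4)\mathsf v(4)<0.73$. Thus $\mathcal E_\infty(\zeta)>\mathcal E_\infty(4)$ for $\zeta\ge9$. If $\beta\ge\sigma^2$, then $\mathcal E_\infty(4)\le3.1\sigma^2+0.73\beta\le4\beta$, whereas $\mathcal E_\infty(\zeta)\ge\beta\zeta/12$. This proves the last inequality of (iii).

Finally, $\mathcal E_\infty=(\sigma^2\zeta/2+\beta/\zeta^2)(1+O(\zeta))$ near zero. As $\beta/\sigma^2\to0$, the minimum of $\mathcal E_\infty/\sigma^2$ tends to zero, which forces $\zeta^*\to0$. Rescaling $\zeta$ by $(4\beta/\sigma^2)^{1/3}$ in the expansion gives the stated asymptotic. ∎

### A.4 Proof of Corollary 4 (lag law)

*Step 1 (the formula).* For $p=k$, stationarity and Proposition 6(c) show that $R_i$ is block Toeplitz and that $Q_{j+k}(n+1,n'+1)=Q_j(n,n')$. By (11), $Q_j(n,n')=0$ for $j<n'k$. On the infinite index set $L\mathbf e=0$, so $\tau_iR_iK\mathbf e=\mathbf e$. Shifting $j$ by $nk$ in (6) therefore gives $u_i(n)=u_i(0)-nk\nu_ie_1$.

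Row $0$ of $(L+\tau_iK)u_i=\tau_i\sum_jd_{ji}Q_j\mathbf e$ now reads
$$(\rho e_2e_2^\top+\tau_i\bar K)u_i(0)=-\nu_i(\rho ke_1+\tau_i\xi).$$
The matrix on the left has inverse $\sum_nR_i(0,n)$, as one sees by summing row $0$ of $R_i(L+\tau_iK)=I$. Cramer's rule gives $\ell$.

*Step 2 (positivity of $\bar K_{11}$).* At horizon $N$ we have $\mathbf e^\top K\mathbf e=N\bar K_{11}+O(1)$. Put $v_{ij}=R_iQ_j\mathbf e$. By (15) below and $\operatorname{Re}K\succeq0$,
$$\mathbf e^\top Q_j\mathbf e\ge(Q_j\mathbf e)^\top\Theta\,Q_j\mathbf e\ge\sum_i\tau_i\,v_{ij}^\top Lv_{ij}\ge0 .$$
Suppose $nk\le j<(n+1)k$ with $n<N$. Then $v_{ij}$ vanishes beyond stage $n$, and summation by parts gives $v_{ij}^\top Lv_{ij}\ge\frac\rho2\|v_{ij}(n)\|^2$. Here $v_{ij}(n)=R_i(n,n)Q_j(n,n)e_1$, and
$$\|R_i(n,n)^{-1}\|\le C,\qquad \|Q_j(n,n)^{-1}\|=\|\omega_{nj}^{-1}J^{-1}+\Theta(n,n)\|\le C/\omega_{nj}.$$
Thus $\mathbf e^\top Q_j\mathbf e\ge cD\omega_{nj}^2$. Over one cycle, these squared weights sum to $\omega(1-r_k^2)/(2-\omega)$. Sum over the $N$ cycles, divide by $N$, and let $N\to\infty$.

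*Step 3 (a weak direction).* Fix $\tau$ and $N$. The original $\Theta$ solves the enlarged equation up to an error $O(1)$, so by Proposition 6(a) the enlarged solution $\Theta'$ differs from it by $O(1)$. The identity $Q_j-Q_j'=Q_j(\Theta'-\Theta)Q_j'$ shows that $Q_j(0,n)$ changes by $O(\omega\,\omega_{nj})$.

For fixed $\tau$, (11) bounds the tails in $n$ for both systems. Hence $\bar K$ and $\omega\xi$ change by $o(1)$. Their original values are bounded independently of $\tau$, and $\bar K_{11}$ is bounded below. Since $1/\omega=O(k)$, formula (9) gives (ii). ∎

### A.5 Proof of Corollary 5 (mean-field limit)

Let $R_i^0=(L+\tau_i\sum_jM_j)^{-1}$ and $\Theta^0=\sum_i\tau_iR_i^0$. The blocks of $R_i^0$ decay geometrically, by the back substitution of A.2 with $A_n=\Sigma$.

By (10), the blocks of $Q_j-M_j$ are $O(\zeta\omega_{n'j}\theta^{n'-n})$. The resolvent identity then shows that the blocks of $R_i-R_i^0$ are $O(\zeta\theta^{n'-n})$. So the first term of (7) equals the mean-field squared lag up to $O(\zeta\delta^2)$. The third term is $O(\zeta\delta^2)$ by (11).

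Equations (5) and (11) show that the blocks of $\Lambda-\sum_i\tau_i^2R_i^{0\top}\mathbf c\mathbf c^\top R_i^0$ are $O(D\zeta\theta^{n+n'})$. The second term of (7) is therefore
$$\sigma^2\sum_{i,j}\tau_i^2(\mathbf c^\top R_i^0M_j\mathbf e)^2+O(\sigma^2\zeta^2).$$
The displayed sum is the mean-field variance, which proves the first claim.

Next, the identity $Q_j=M_j-M_j\Theta Q_j$ gives, for $p=k$,
$$Q_j(0,n)=M_j(0,n)-r_k^n\,\omega_{nj}^2\,J\Theta^0(0,n)J+O(\zeta^2\omega_{nj}\theta^n).$$
The expansions of $\bar K$ and $\xi$ follow from
$$\sum_j\omega_{nj}^2=\frac\omega{2-\omega},\qquad \sum_j(j+1-nk)\omega_{nj}=\frac1\omega,\qquad \sum_j(j+1-nk)\omega_{nj}^2=\frac1{(2-\omega)^2},$$
together with $\sum_nr_k^nR_i^0(0,n)=(\rho\operatorname{diag}(1-r_k,1)+\tau_iJ)^{-1}$. ∎

## Appendix B. Supporting Theory

### B.1 Standard Inequalities

Fix $s\ge2$. The constants here depend only on $s$ and $\kappa$.

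**(B1)** Let $f$ be a Hilbert-space-valued function of independent variables, and let $f^j$ be any function that does not depend on the $j$th. Then
$$\|f-\mathbb Ef\|_{L^s}^2\le C\sum_j\|f-f^j\|_{L^s}^2 .$$
This is the square-function inequality of Burkholder (1988), applied to the Doob martingale of $f$ and followed by Minkowski's inequality.

**(B2)** For deterministic $v$ and $Y$, we have $\|x^\top v\|_{L^s}\le C\|v\|$ and $\|x^\top Yx-\operatorname{tr}\Sigma Y\|_{L^s}\le C\|Y\|_F$ (Vershynin, 2018, Proposition 2.6.1 and Theorem 6.2.1). Also,
$$|\operatorname{Cov}(x^\top Yx,\ v^\top xx^\top w)|\le C\|Y\|\|v\|\|w\|.$$
The last bound follows from the identity
$$\operatorname{Cov}(z^\top Yz,\ v^\top zz^\top w)=v^\top(Y+Y^\top)w+\sum_l(\mathbb Ez_l^4-3)Y_{ll}v_lw_l .$$

**(B3)** With probability at least $1-2e^{-t}$, the sample covariance of $h$ features differs from $\Sigma$ in norm by at most $C\bigl(\sqrt{(D+t)/h}+(D+t)/h\bigr)$ (Vershynin, 2018, Theorem 4.6.1).

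### B.2 Regression with Matrix-valued Weights

Let $L_i$ and $M_j$ be $q\times q$ matrices, let $\mathbf e,\mathbf c\in\mathbb R^q$, and put $\mu_j=\|M_j\|$. For some $\chi\ge2$, assume
$$\operatorname{Re}L_i\succeq\chi^{-1}I,\qquad \operatorname{Re}M_j\succeq0,\qquad \mu_j\le\chi\omega,$$
and that $q$, $\|L_i\|$, $\tau_i^{-1}$, $\sum_j\mu_j$, $D\omega$, $\|\mathbf e\|$ and $\|\mathbf c\|$ are at most $\chi$. In this subsection, $\lesssim$ hides a factor $C\chi^C$ with $C$ depending only on $\kappa$.

On $q\times D$ arrays define $\mathcal L=\bigoplus_iL_i+\sum_jM_j\otimes x_jx_j^\top$, where $L_i$ acts on column $i$. Its inverse $\mathcal R$ has norm at most $\chi$. Let $X_j$ be the map $a\mapsto ax_j^\top$. For a deterministic array $F$ with columns $f_i$, put
$$U=\mathcal R\Bigl(F+\sum_jy_jX_jM_j\mathbf e\Bigr),\qquad \eta^2=\|F\|^2+\sum_j\mu_j\|d_j\|^2,$$
$$\hat Q_j=M_j-M_jX_j^\top\mathcal RX_jM_j,\qquad \mathsf t(\mathcal R)=\sum_i\tau_i\mathcal R_{ii}.$$
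Here $\mathcal R_{ii}$ is the $q\times q$ block belonging to direction $i$.

Define $Q_j(Z)$ and $R_i(Z)$ as in (4), with $Z$ in place of $\Theta$ and $L_i$ in place of $L$. Put $\Phi(Z)=\sum_i\tau_iR_i(Z)$. In (6), add $R_if_i$ to $u_i$. Call $Z$ *regular* if $\|Z\|\lesssim D$ and $\operatorname{Re}Z\gtrsim DI$.

The *$m$-fold replica* repeats each pair $(\tau_i,L_i)$ $m$ times and replaces sample $j$ by $m$ independent Gaussian samples, each with weight $M_j/m$. It satisfies the hypotheses with $(mD,\omega/m)$ in place of $(D,\omega)$.

**Proposition 6 (Deterministic equivalent).**

(a) The equation $\Theta=\Phi(\Theta)$ has exactly one solution with $\operatorname{Re}\Theta\succ0$. This solution is regular, and $\|Z-\Theta\|\lesssim\|Z-\Phi(Z)\|$ for regular $Z$. Equation (5) has a unique solution, which is positive semidefinite.

(b) With $u=(u_i)_i$ and $\mathcal E^{\rm det}$ given by (7),
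$$\|\mathbb EU-u\|\lesssim\omega\eta,\qquad |\mathbb E\,\mathbf c^\top U\Sigma U^\top\mathbf c-\mathcal E^{\rm det}|\lesssim\omega(\eta^2+\sigma^2D\omega).$$

(c) Along the replicas, as $m\to\infty$,
$$\mathbb E\mathcal R_{ii}\to R_i,\quad m\,\mathbb E\hat Q_j\to Q_j,\quad \tfrac1m\mathbb E\,\mathsf t(\mathcal R)\to\Theta,\quad \tfrac1m\mathbb E\,\mathsf t\bigl(\mathcal R^\top(\mathbf c\mathbf c^\top\otimes\Sigma)\mathcal R\bigr)\to\Lambda .$$

**Proof.** The noise does not affect the means computed in Steps 1–5, so we set $\sigma=0$ there.

*Step 1 (deleting one sample).* Let a superscript $j$ denote deletion of sample $j$, and put $\hat\Theta_j=X_j^\top\mathcal R^jX_j$. The Woodbury identity gives $\hat Q_j=M_j(I+\hat\Theta_jM_j)^{-1}$ and
$$g_j:=M_j(Ux_j-y_j\mathbf e)=\hat Q_j(U^jx_j-y_j\mathbf e),\qquad U-U^j=-\mathcal R^jX_jg_j.\tag{13}$$

From its definition, $\|\hat Q_j\|\le\mu_j(1+\chi\mu_j\|x_j\|^2)$, so $\|\hat Q_j\|_{L^s}\lesssim\mu_j$. Applying (B1) to the sum defining $U$ gives $\|U\|_{L^s}+\|U^j\|_{L^s}\lesssim\eta$.

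Put $\eta_j=\eta+\|d_j\|$, so that $\sum_j\mu_j\eta_j^2\lesssim\eta^2$. By (13) and independence, $\|g_j\|_{L^s}\lesssim\mu_j\eta_j$. For a fixed unit vector $v\in\mathbb R^D$, the entries of the map $a\mapsto(\mathcal R^jX_ja)v$ are linear forms in $x_j$. Their coefficient vectors are independent of $x_j$ and have norm at most $\chi$. Also, $\mathcal R-\mathcal R^j$ has rank at most $q$ and norm at most $\chi^2\mu_j\|x_j\|^2$. These two facts give the first line below, and (B1) gives the second:
$$\begin{aligned}
\|(U-U^j)v\|_{L^s}&\lesssim\mu_j\eta_j,&\qquad \|\mathsf t(\mathcal R)-\mathsf t(\mathcal R^j)\|_{L^s}&\lesssim\mu_jD,\\
\|(U-\mathbb EU)v\|_{L^s}&\lesssim\sqrt\omega\,\eta,&\qquad \|\mathsf t(\mathcal R)-\mathbb E\,\mathsf t(\mathcal R)\|_{L^s}&\lesssim\sqrt D .
\end{aligned}\tag{14}$$
The second line also holds for $U^j$ and $\mathcal R^j$, since deletion preserves the hypotheses.

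*Step 2 (positivity).* The matrix $\Theta^\circ=\mathbb E\,\mathsf t(\mathcal R)$ has norm at most $\chi D$. For a fixed unit array $Y$,
$$\langle Y,\mathcal RY\rangle\ge\chi^{-1}\|\mathcal RY\|^2\ge\chi^{-1}\|\mathcal L^\top Y\|^{-2}.$$
Since (B1) gives $\mathbb E\|\mathcal L^\top Y\|^2\lesssim1$, Jensen's inequality shows that $\Theta^\circ$ is regular.

Let $\operatorname{Re}Z\succ0$. If $a=(I+ZM_j)w$, then
$$a^\top M_jw=w^\top M_jw+(M_jw)^\top Z(M_jw).$$
Taking $a=0$ shows that $I+ZM_j$ is invertible. For general $a$, the identity gives
$$\operatorname{Re}Q_j(Z)\succeq Q_j(Z)^\top(\operatorname{Re}Z)\,Q_j(Z).\tag{15}$$
In particular $\|R_i(Z)\|\le\chi$. For regular $Z$, (15) gives $\|Q_j(Z)\|\lesssim1/D$. The identity $Q_j=M_j-M_jZQ_j$ then yields $\|Q_j(Z)\|\lesssim\mu_j$, and hence $\|R_i(Z)^{-1}\|\lesssim1$.

*Step 3 (the contribution of one sample).* Let $Z$ be regular with $\|Z-\Theta^\circ\|\lesssim D\omega$, and write $Q_j=Q_j(Z)$. We claim that, for unit $v$,
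$$\|\mathbb E\hat Q_j-Q_j\|\lesssim\mu_jD\omega^2,\qquad \bigl\|\mathbb E[g_jx_j^\top v]-Q_j(\mathbb EU-\mathbf ed_j^\top)\Sigma v\bigr\|\lesssim\omega\mu_j\eta_j.\tag{16}$$

Put $H_j=\hat\Theta_j-Z$. The mean of $\hat\Theta_j$ over $x_j$ is $\mathsf t(\mathcal R^j)$. So (B2) and (14) give $\|H_j\|_{L^s}\lesssim\sqrt D$ and $\|\mathbb EH_j\|\lesssim D\omega$. The resolvent identity, used twice, gives
$$\hat Q_j=Q_j-Q_jH_jQ_j+\hat Q_jH_jQ_jH_jQ_j .$$
Taking expectations proves the first bound in (16).

For the second, multiply this expansion by $\psi=(U^j-\mathbf ed_j^\top)x_jx_j^\top v$, which has $L^s$ norm $\lesssim\eta_j$. By (14), the first term has the required mean up to an error $\lesssim\mu_j^2\eta_j$. The last term contributes $\lesssim\mu_j^3D\eta_j$.

For the middle term, it suffices to show that the expected product of an entry of $H_j$ and an entry of $\psi$ is $\lesssim\eta_j$ in absolute value. This expectation is the sum of three quantities:

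- the expected covariance conditional on the other samples, which is $\lesssim\eta_j$ by (B2);
- the covariance of entries of $\mathsf t(\mathcal R^j)$ and $U^j\Sigma v$, which is $\lesssim\sqrt{D\omega}\,\eta$ by (14);
- the product of the two means, which is $\lesssim D\omega\,\eta_j$.

This proves (16).

*Step 4 (the mean, and existence).* Take expectations in $(\bigoplus_iL_i)U+\sum_jg_jx_j^\top=F$ and apply (16). The error array has only $q$ rows, so its operator and Euclidean norms differ by a factor of at most $\sqrt q$. We obtain
$$\|\mathbb EU-u(Z)\|\lesssim\omega\eta,\qquad \Bigl\|\mathbb E\mathcal R-\bigoplus_iR_i(Z)\Bigr\|\lesssim\omega.\tag{17}$$
The second bound is the first with $d_j=0$ and arbitrary $F$. Choosing $Z=\Theta^\circ$ gives $\|\Theta^\circ-\Phi(\Theta^\circ)\|\lesssim D\omega$.

The fixed-point map of the $m$-fold replica is $Z\mapsto m\Phi(Z/m)$. Hence the matrices $\Theta^\circ/m$ of the replicas are uniformly regular and solve the original equation up to $O(1/m)$. Any limit point is a regular solution $\Theta$.

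*Step 5 (stability).* Put $\mathcal T_Z(Y)=\sum_{i,j}\tau_i^2R_i^\top Q_j^\top YQ_jR_i$, with all factors evaluated at $Z$. From $\operatorname{Re}R_i=R_i^\top\operatorname{Re}(R_i^{-1})R_i$ and (15),
$$\operatorname{Re}\Phi(Z)\succeq\chi^{-1}\sum_i\tau_iR_i^\top R_i+\mathcal T_Z(\operatorname{Re}Z).$$
For regular $Z$, the first term on the right is $\gtrsim DI$. If also $\|Z-\Phi(Z)\|\le D/(C\chi^C)$ with $C$ large, then
$$\mathcal T_Z(\operatorname{Re}Z)\preceq(1-\gamma_0)\operatorname{Re}Z,\qquad \gamma_0\gtrsim1.\tag{18}$$
Transposing the system gives the same bound for $\sum_{i,j}\tau_i^2R_iQ_j(\operatorname{Re}Z)Q_j^\top R_i^\top$. For any exact solution with positive definite symmetric part, both bounds hold with some $\gamma_0>0$.

For two such matrices $Z$ and $Z'$,
$$\Phi(Z)-\Phi(Z')=\sum_{i,j}\tau_i^2R_i(Z)Q_j(Z)\,(Z-Z')\,Q_j(Z')R_i(Z').$$
Use the norm $|Y|=\|(\operatorname{Re}Z)^{-1/2}Y(\operatorname{Re}Z')^{-1/2}\|$. Cauchy–Schwarz and the two versions of (18) give
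$$|\Phi(Z)-\Phi(Z')|\le(1-\gamma_0)|Z-Z'|.$$
This proves uniqueness, and it proves the stability bound in (a) when $\|Z-\Phi(Z)\|$ is below the stated threshold. Above the threshold, that bound follows from $\|Z-\Theta\|\lesssim D$.

The same Cauchy–Schwarz argument shows that $\mathcal T_\Theta$ is a strict contraction. Its Neumann series gives the unique solution of (5), which is positive semidefinite.

We now have $\|\Theta^\circ-\Theta\|\lesssim D\omega$, so (16) and (17) hold with $Z=\Theta$. This proves the first bound in (b). Applied to the replicas, these estimates also give the first three limits in (c).

*Step 6 (the risk).* Restore the noise and put $\epsilon=\chi^{-3}$. Consider the doubled system
$$\tilde L_i=\begin{pmatrix}L_i&0\\-\epsilon\tau_i\mathbf c\mathbf c^\top&L_i^\top\end{pmatrix},\quad \tilde M_j=\begin{pmatrix}M_j&0\\0&M_j^\top\end{pmatrix},\quad \tilde{\mathbf e}=\binom{\mathbf e}{0},\quad \tilde F=\binom F0 .$$
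It satisfies the hypotheses with $2\chi$ in place of $\chi$. Its random inverse is block lower triangular, with diagonal blocks $\mathcal R$ and $\mathcal R^\top$ and lower-left block $\epsilon\mathcal R^\top(\mathbf c\mathbf c^\top\otimes\Sigma)\mathcal R$.

By the replica limit already proved, its fixed point is lower triangular with diagonal blocks $\Theta$ and $\Theta^\top$. Call the remaining block $\epsilon\Lambda'$. Block inversion shows that the lower-left part of the fixed-point equation is (5) for $\Lambda'$. Thus $\Lambda'=\Lambda$, which proves the last limit in (c), and
$$\tilde Q_j=\begin{pmatrix}Q_j&0\\-\epsilon\Gamma_j&Q_j^\top\end{pmatrix}.$$

The doubled solution is $(U,Y)$, where $\mathcal L^\top Y=\epsilon\mathbf c\mathbf c^\top U\Sigma$. Therefore
$$\epsilon\,\mathbf c^\top U\Sigma U^\top\mathbf c=\langle\mathcal LU,Y\rangle=\langle F,Y\rangle+\sum_jy_j\,\mathbf e^\top M_j^\top Yx_j .$$
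The vector $M_j^\top Yx_j$ is the lower half of $\tilde g_j$. By (13),
$$\mathbb E[y_j\tilde g_j]=\mathbb E[\tilde g_jx_j^\top d_j]-\sigma^2\,\mathbb E\bigl[\hat{\tilde Q}_j\bigr]\tilde{\mathbf e}.$$

Let $(u_i,v_i)$ be the deterministic solution of the doubled system. Its two halves satisfy
$$R_i^{-1}u_i=f_i+\tau_i\sum_jd_{ji}Q_j\mathbf e,\qquad R_i^{-\top}v_i=\epsilon\tau_i\Bigl[\mathbf c\mathbf c^\top u_i+\sum_j\Gamma_j(u_i-d_{ji}\mathbf e)\Bigr].$$
Apply (16) and (17) to the doubled system. Up to an error $\lesssim\omega(\eta^2+\sigma^2D\omega)$, the quantity $\epsilon\,\mathbb E\,\mathbf c^\top U\Sigma U^\top\mathbf c$ equals
$$\sum_iv_i^\top R_i^{-1}u_i-\epsilon\sum_{i,j}\tau_id_{ji}\,\mathbf e^\top\Gamma_j(u_i-d_{ji}\mathbf e)+\epsilon\sigma^2\sum_j\mathbf e^\top\Gamma_j\mathbf e .$$
Substituting the equation for $R_i^{-\top}v_i$ turns this expression into $\epsilon\,\mathcal E^{\rm det}$. Dividing by $\epsilon$ completes (b). ∎
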